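# A short proof of strong convergence for adaptive inertial algorithms for split variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Li showed that an inertial Meir-Keeler contraction algorithm and an inertial Mann-type algorithm, both with adaptive stepsizes, converge strongly for every solvable split variational inclusion problem in real Hilbert spaces. We give a short proof of both theorems under the same parameter conditions. The proof rests on one inequality for the unsquared distance to the solution. It needs neither a preliminary bound on the iterates nor an auxiliary convergence lemma for real sequences. The Mann-type algorithm is shown to be a special case of the Meir-Keeler algorithm.

**Keywords:** split variational inclusion problem, Meir-Keeler contraction, inertial method, adaptive stepsize, strong convergence

**MSC Classification:** 47H05; 47H09; 47J25; 65K15

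## 1 | INTRODUCTION

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Byrne's CQ algorithm [2] solves it with a stepsize restricted by the operator norm, and López et al. [3] replaced this stepsize by one computed from the current iterate. Taking zero sets of maximal monotone mappings in place of the convex sets gives the split variational inclusion problem (SVIP). Strongly convergent methods for SVIP include Halpern, viscosity and inertial schemes [4–7]. Zhou, Tan and Li [8] combined inertia and the adaptive stepsize with a Meir-Keeler contraction step or a Mann-type step. Their two convergence theorems are the subject of this paper.

Proofs of such theorems usually have three stages. One bounds the iterates by induction, derives a recursion for the squared distance to the expected limit, and applies a convergence lemma for real sequences. The last stage uses the lemmas of Xu [9] and Maingé [10], or a combined form due to Saejung and Yotkaew [11] or He and Yang [12]. The proof in [8] relies on [12]. For general sequences of mappings, see Aoyama and Kohsaka [13] and Aoyama and Toyoda [14]. Recent variants of the lemma on sequences appear in Barros et al. [15, Lemma 3.1] and Sulaver [16, Lemma 2.2]. Sulaver's is the shortest related argument known to us. It treats strict contractions without inertia, allows vanishing resolvent parameters, and retains all three stages. A different route is Suzuki's reduction of Meir-Keeler viscosity iterations to Halpern iterations [17], but it requires nonexpansive mappings, and the adaptive step need not be nonexpansive (Remark 3).

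We prove directly that, under the hypotheses of [8], for each $\varepsilon>0$ there is $\delta>0$ such that

$$\|z_{n+1}-z^*\|\le\max\Big\{2\varepsilon,\ \|z_n-z^*\|-\frac{\delta}{2}\tau_n\Big\}\quad\text{for all large } n.$$

Here $z_n$ are the iterates, $z^*$ is the expected limit, and $\tau_n$ are the viscosity weights. Convergence follows because $\sum\tau_n=\infty$. The simplifications are as follows:

(i) There is no separate boundedness stage. At any indices where the estimate fails, a single inequality gives boundedness, vanishing residuals and a contradiction.

(ii) There is no recursion for squared distances, and no lemma of the kind in [9–12] is cited or reproved.

(iii) The Mann-type theorem follows by a change of parameters and needs no convergence analysis of its own.

Several ideas are borrowed. Examining only the indices at which the distance does not decrease enough goes back to Maingé [10] and underlies [11, 12]. Sulaver [16] also makes this selection on the scale of the viscosity weights. Forcing a decrease proportional to the stepsize outside a neighborhood of the solutions is classical for subgradient methods [18]. Lemma 1 is an additive form of an observation of Suzuki [17], and Lemma 2 is the usual computation for the stepsize of [3]. Both are proved in full.

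Sect. 2 states the problem and the standard facts that are used. Sect. 3 recalls the algorithms and proves their convergence. Sect. 4 recovers the theoretical applications of [8], and Sect. 5 concludes.

## 2 | STATEMENT OF THE PROBLEM AND PRELIMINARIES

### 2.1 | Statement of the problem

Throughout, $\mathcal H$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear with adjoint $A^*$, and $B_i:\mathcal H_i\to2^{\mathcal H_i}$, $i=1,2$, are maximal monotone. SVIP asks for an element of

$$\Gamma:=\{z\in\mathcal H_1\mid 0\in B_1(z),\ 0\in B_2(Az)\}.$$

### 2.2 | Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Besides elementary properties of weak convergence, we use three textbook facts [19]. Here $B$ is maximal monotone on $\mathcal H$, and $C\subset\mathcal H$ is nonempty, closed and convex.

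**(F1)** For $\gamma>0$, the resolvent $J^B_\gamma=(I+\gamma B)^{-1}$ is single-valued and everywhere defined. Thus $w=J_\gamma^B(t)$ if and only if $(t-w)/\gamma\in B(w)$.

**(F2)** The set $B^{-1}(0)$ is closed and convex. If $v_n\in B(x_n)$, $v_n\to0$ and $x_n\rightharpoonup x$, then $0\in B(x)$.

**(F3)** The metric projection $P_C$ is nonexpansive. A point $p\in C$ equals $P_C(x)$ if and only if $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

In particular, $\Gamma$ is closed and convex.

**Definition 1** (Meir and Keeler [20])**.** A mapping $h:\mathcal H\to\mathcal H$ is a *Meir-Keeler contraction* if for each $\varepsilon>0$ there is $\eta>0$ such that

$$\varepsilon\le\|x-y\|<\varepsilon+\eta\quad\Longrightarrow\quad\|h(x)-h(y)\|<\varepsilon .$$

Such a mapping has exactly one fixed point [20]; see also Remark 1. Below, $\lfloor\cdot\rfloor$ denotes the integer part.

**Lemma 1.** *A Meir-Keeler contraction $h:\mathcal H\to\mathcal H$ is nonexpansive, and for each $\varepsilon>0$ there is $\delta>0$ such that*

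$$\|h(x)-h(y)\|\le\|x-y\|-\delta\Big\lfloor\frac{\|x-y\|}{\varepsilon}\Big\rfloor,\qquad x,y\in\mathcal H. \tag{1}$$

*Proof.* For $x\ne y$, Definition 1 with $\varepsilon=\|x-y\|$ gives nonexpansiveness. Now fix $\varepsilon$. By Definition 1 applied to $\varepsilon/2$, there is $\delta\in(0,\varepsilon/2)$ such that points at distance $\varepsilon/2+\delta$ have images at distance less than $\varepsilon/2$. Cut the segment $[x,y]$ into $\lfloor\|x-y\|/\varepsilon\rfloor$ pieces of length $\varepsilon/2+\delta$ and a remainder. The mapping $h$ brings the endpoints of each piece closer by at least $\delta$, and does not move those of the remainder farther apart. The triangle inequality gives (1). ∎

*Remark 1.* The fixed point theorem also follows from (1), by Palais's argument for contractions [21]. Let $x_{k+1}=h(x_k)$ and $s_k=\|x_{k+1}-x_k\|$. For each $\varepsilon$ and its $\delta$, (1) gives

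$$s_{k+1}\le s_k-\delta\lfloor s_k/\varepsilon\rfloor,\qquad \delta\lfloor\|x_k-x_l\|/\varepsilon\rfloor\le s_k+s_l .$$

The first inequality shows that $s_k\to0$, and the second then shows that $\{x_k\}$ is Cauchy. Its limit is a fixed point, which is unique by (1).

## 3 | CONVERGENCE OF THE TWO ADAPTIVE INERTIAL ALGORITHMS

Let $h:\mathcal H_1\to\mathcal H_1$ be a Meir-Keeler contraction. Throughout this section, the parameters satisfy the conditions of [8]:

**(C1)** $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum_{n=1}^\infty\tau_n=\infty$;

**(C2)** $\alpha_n\in[0,\alpha]\subset[0,1)$ and $\alpha_n\|z_n-z_{n-1}\|/\tau_n\to0$;

**(C3)** $\gamma_n\ge\gamma>0$ and $\sigma_n\in[a,b]\subset(0,2)$.

**Algorithm 1** (Inertial Meir-Keeler contraction algorithm [8])**.** Given $z_0,z_1\in\mathcal H_1$, compute for $n\ge1$

$$\begin{aligned}
t_n&=z_n+\alpha_n(z_n-z_{n-1}), & w_n&=J^{B_1}_{\gamma_n}(t_n),\\
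y_n&=(I-J^{B_2}_{\gamma_n})Aw_n, & u_n&=w_n-\lambda_nA^*y_n,
\end{aligned} \tag{2}$$

where $\lambda_n=\sigma_n\|y_n\|^2/\|A^*y_n\|^2$ if $y_n\neq0$, and $\lambda_n=0$ otherwise. Then set

$$z_{n+1}=\tau_nh(u_n)+(1-\tau_n)u_n .$$

**Algorithm 2** (Inertial Mann-type algorithm [8])**.** Let $c\le\theta_n\le1-\tau_n$ for some constant $c>0$. Given $z_0,z_1\in\mathcal H_1$, compute (2) with the same rule for $\lambda_n$, and set

$$z_{n+1}=(1-\theta_n-\tau_n)w_n+\theta_nu_n .$$

*Remark 2.* By (F1), $y_n=0$ exactly when $Aw_n\in B_2^{-1}(0)$, so the stepsize is that of [8]. Our range for $\theta_n$ contains the one used there. In [8] the algorithms stop if $t_n=w_n=u_n$. In that case $y_n=0$, and $t_n\in\Gamma$ by (F1). The convergence theorems concern infinite sequences, so we omit this test. The proofs apply whether or not it is ever met.

**Lemma 2.** *Let $z^*\in\Gamma$. Then $\lambda_n$ is well defined and*

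$$d_n:=\|t_n-z^*\|-\|u_n-z^*\|\ge0 .$$

*If $d_n\to0$ and $u_n\rightharpoonup\hat z$ along a subsequence, then $\hat z\in\Gamma$.*

*Proof.* By (F1),

$$\frac{t_n-w_n}{\gamma_n}\in B_1(w_n),\qquad \frac{y_n}{\gamma_n}\in B_2(Aw_n-y_n). \tag{3}$$

Since $0\in B_1(z^*)$ and $0\in B_2(Az^*)$, monotonicity gives

$$\langle t_n-w_n,w_n-z^*\rangle\ge0,\qquad \langle A^*y_n,w_n-z^*\rangle\ge\|y_n\|^2. \tag{4}$$

Hence $A^*y_n\ne0$ whenever $y_n\ne0$, and $\lambda_n$ is well defined. Its definition yields

$$\|u_n-w_n\|^2=\sigma_n\lambda_n\|y_n\|^2,\qquad a\|y_n\|^2\le\|A\|^2\lambda_n\|y_n\|^2. \tag{5}$$

Expanding $\|t_n-z^*\|^2$ and $\|u_n-z^*\|^2$ around $w_n$, and using (4) and (5), we obtain

$$\|t_n-w_n\|^2+(2-b)\lambda_n\|y_n\|^2\le\|t_n-z^*\|^2-\|u_n-z^*\|^2 .$$

Thus $d_n\ge0$. The right side equals $d_n(d_n+2\|u_n-z^*\|)$, which tends to $0$ along the given subsequence. By (5), the vectors $t_n-w_n$, $u_n-w_n$ and $y_n$ all tend to $0$ along it. Therefore $w_n\rightharpoonup\hat z$ and $Aw_n-y_n\rightharpoonup A\hat z$. Since $\gamma_n\ge\gamma$, (3) and (F2) give $\hat z\in\Gamma$. ∎

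**Theorem 1** ([8, Theorem 1])**.** *Suppose that $\Gamma\ne\emptyset$, that $h$ is a Meir-Keeler contraction, and that (C1)–(C3) hold. Then the sequence $\{z_n\}$ of Algorithm 1 converges in norm to the unique point $z^*$ with $z^*=P_\Gamma h(z^*)$. Equivalently, $z^*\in\Gamma$ and*

$$\langle h(z^*)-z^*,\bar z-z^*\rangle\le0\qquad\text{for all }\bar z\in\Gamma. \tag{6}$$

*Proof.* By (F3), $P_\Gamma h$ is a Meir-Keeler contraction, and its unique fixed point $z^*$ is characterized by (6). Put $r_n=\|z_n-z^*\|$ and $v=h(z^*)-z^*$. Fix $\varepsilon>0$ and take $\delta$ from Lemma 1. It suffices to show that

$$r_{n+1}\le\max\Big\{2\varepsilon,\ r_n-\frac\delta2\tau_n\Big\} \tag{7}$$

for all $n$ from some index $N$ on. Indeed, (7) then gives $r_{n+1}\le\max\{2\varepsilon,\ r_N-\frac\delta2\sum_{k=N}^n\tau_k\}$, which equals $2\varepsilon$ for large $n$.

Suppose that (7) fails for infinitely many $n$. From now on we consider only these indices. Take the inner product of

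$$z_{n+1}-z^*=(1-\tau_n)(u_n-z^*)+\tau_n\big(h(u_n)-h(z^*)\big)+\tau_nv$$

with the unit vector $e_n=(z_{n+1}-z^*)/r_{n+1}$. The Cauchy–Schwarz inequality and (1) give

$$r_n-\frac\delta2\tau_n<r_{n+1}\le\|u_n-z^*\|-\tau_n\delta\Big\lfloor\frac{\|u_n-z^*\|}{\varepsilon}\Big\rfloor+\tau_n\langle v,e_n\rangle .$$

Since $\|u_n-z^*\|\le r_n+\|t_n-z_n\|-d_n$, it follows that

$$\frac{d_n}{\tau_n}+\delta\Big\lfloor\frac{\|u_n-z^*\|}{\varepsilon}\Big\rfloor<\frac\delta2+\langle v,e_n\rangle+\frac{\|t_n-z_n\|}{\tau_n}. \tag{8}$$

The last term tends to $0$ by (C2), so the right side is bounded. Both terms on the left are nonnegative. Hence $d_n\to0$ and $\{u_n\}$ is bounded. Pass to a subsequence with $u_n\rightharpoonup\hat z$. By Lemma 2, $\hat z\in\Gamma$. Since $h$ is nonexpansive, we also have

$$z_{n+1}-u_n=\tau_n\big(h(u_n)-u_n\big)\to0 .$$

As $r_{n+1}>2\varepsilon$, eventually $\|u_n-z^*\|\ge\varepsilon$, so the left side of (8) is eventually at least $\delta$. On the other hand, (6) gives

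$$r_{n+1}\langle v,e_n\rangle=\langle v,z_{n+1}-z^*\rangle\to\langle v,\hat z-z^*\rangle\le0 .$$

Using $r_{n+1}>2\varepsilon$ again, we get $\limsup\langle v,e_n\rangle\le0$. The right side of (8) therefore has upper limit at most $\delta/2$, a contradiction. ∎

**Theorem 2** ([8, Theorem 2])**.** *Suppose that $\Gamma\ne\emptyset$, that (C1)–(C3) hold, and that $0<c\le\theta_n\le1-\tau_n$. Then the sequence $\{z_n\}$ of Algorithm 2 converges in norm to $P_\Gamma(0)$, the element of $\Gamma$ of least norm.*

*Proof.* Put $\beta_n=\theta_n/(1-\tau_n)\in[c,1]$. The update reads

$$z_{n+1}=(1-\tau_n)\big(w_n-\beta_n\lambda_nA^*y_n\big).$$

This is Algorithm 1 with $h=0$ and with $\sigma_n$ replaced by $\beta_n\sigma_n\in[ac,b]\subset(0,2)$. Apply Theorem 1. ∎

Strict contractions, including constant mappings, satisfy Definition 1. This gives the viscosity and Halpern forms of the result.

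**Corollary 1** ([8, Corollaries 1 and 2])**.** *Suppose that $\Gamma\neq\emptyset$ and that (C1)–(C3) hold. The conclusion of Theorem 1 holds for every $h$ with Lipschitz constant less than $1$. If $h$ is constant with value $u$, the limit is $P_\Gamma(u)$.*

*Remark 3.* (1) The proof avoids two steps of [8] that need further justification. There, Suzuki's contraction factor is used at every index, although it is available only at distances bounded away from zero. Also, $\lambda_n\|y_n\|\to0$ is asserted along a subsequence, although $\lambda_n$ need not be bounded. Here (1) holds at all distances, and (5) needs no upper bound on $\lambda_n$.

(2) The step $w_n\mapsto u_n$ need not be nonexpansive, so the reduction of [17] does not apply directly. In $\mathbb R^2$, take $A=\operatorname{diag}(1,2)$, $\sigma_n=1$, and let $B_2$ be the normal cone mapping of $\{0\}$. The step sends $(1,0)$ to the origin, and sends $(1,s)$ to a point with second coordinate $-3s+O(s^3)$ as $s\to0$.

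## 4 | THEORETICAL APPLICATIONS

The applications in [8, Sect. 4] follow by the same substitutions as there. Let $C_i\subset\mathcal H_i$, $i=1,2$, be nonempty, closed and convex, with normal cone mappings $N_{C_i}$. In each case below, assume that the problem has a solution and that the parameters are as in Sect. 3. Theorems 1 and 2 then give strong convergence of Algorithm 1 to the solution characterized by (6), and of Algorithm 2 to the solution of least norm.

### 4.1 | The split variational inequality problem

Let $F_i:\mathcal H_i\to\mathcal H_i$ be inverse strongly monotone. Since $F_i$ is monotone and continuous, $B_i=F_i+N_{C_i}$ is maximal monotone [22]. Its zeros are the points $x\in C_i$ with $\langle F_i(x),y-x\rangle\ge0$ for all $y\in C_i$. Thus $\Gamma$ is the solution set of the split variational inequality problem.

### 4.2 | The split feasibility problem

Taking $F_i=0$ above gives $J_\gamma^{B_i}=P_{C_i}$ and $\Gamma=\{z\in C_1\mid Az\in C_2\}$.

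### 4.3 | The split equilibrium problem

Let $G_i:C_i\times C_i\to\mathbb R$ be convex and lower semicontinuous in the second variable. Suppose that, for all $x,y,z\in C_i$,

$$G_i(x,x)=0,\qquad G_i(x,y)+G_i(y,x)\le0,\qquad \limsup_{t\downarrow0}G_i(tz+(1-t)x,y)\le G_i(x,y).$$

Define $B_i(x)=\{v\in\mathcal H_i\mid G_i(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in C_i\}$ for $x\in C_i$, and $B_i(x)=\emptyset$ otherwise. By Takahashi et al. [23], $B_i$ is maximal monotone and its resolvents are the equilibrium resolvents of $G_i$. Its zeros are the points $x\in C_i$ with $G_i(x,y)\ge0$ for all $y\in C_i$. Thus $\Gamma$ is the solution set of the split equilibrium problem.

## 5 | CONCLUSIONS

Both convergence theorems of Zhou, Tan and Li follow, under their original hypotheses, from two elementary lemmas and inequality (8). The additive form of the Meir-Keeler condition lets that inequality both bound the relevant iterates and give the final contradiction. This replaces the boundedness induction, the recursion for squared distances and the lemma on real sequences. The algorithms themselves are unchanged, and numerical experiments with them can be found in [8].
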